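# How Many Operations Does a Moving Sum Need in Several Dimensions?

Claude

*Autonomous unpublished manuscript*

### Exact Bounds for Circuits without Subtraction or Branching

**Abstract.** We prove that computing box moving sums or moving maxima one axis at a time is exactly optimal among circuits of two-input $+$ gates, of $\max$ gates, or of $\max$ and $\min$ gates. The result holds in every dimension and for every array size, when each window ends at its output cell and is truncated at the boundary. On large arrays an $n_1\times\dots\times n_d$ window costs $\sum_k\bigl(3-\frac{6}{n_k+1}\bigr)$ operations per cell. In the same models, extending any finite window shape to length $n$ along a new axis raises its limiting cost per cell by exactly $3-\frac6{n+1}$.

## 1. Introduction

A moving sum of window length $n$ can be computed without subtraction in fewer than three operations per item. Maslen and Rockmore [10] count these operations exactly for several algorithms. Their smallest count for a general associative operation belongs to the Combined-Insert-Evict variant of Two Stacks, and has slope

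$$\gamma_n=\frac{3n-3}{n+1}=3-\frac{6}{n+1}.$$

For images they suggest running a one-dimensional algorithm along each axis in turn [10, Section 2.5]. This takes nearly $6$ operations per pixel, and nearly $3d$ per cell in $d$ dimensions.

One might expect to do better. Several dimensions offer many more shapes of partial sum to share, and a single operation can serve two directions at once. For maxima the partial results may overlap, and minima may be used as intermediate steps. We show that none of this saves even one operation.

All our results concern circuits, that is, programs that do not branch on the data. Their gates are all $+$, or all $\max$, or a mixture of $\max$ and $\min$. There are three main results.

- **Boxes.** Suppose each window ends at its output cell and, along each axis, the left ends never move backwards. Then the axis-by-axis algorithm is exactly optimal, in every dimension and for every array size (Theorem 6.2). For fixed window lengths it can be run with Two Stacks.
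- **Adding an axis to an arbitrary calculation.** Let $A$ be any unit triangular $0/1$ matrix of order $m$, and let $W$ be a sequence of $N$ windows as above. The circuit complexity satisfies $L(A\otimes W)=N\,L(A)+m\,L(W)$ (Theorem 6.1). We do not need to know $L(A)$. For maxima, the identity can fail if $W$ is replaced by a general unit triangular matrix.
- **Other shapes.** For every finite $K\subset\mathbb Z^d$, the limiting cost per cell of the window $K\times\{1,\dots,n\}$ exceeds that of $K$ by exactly $\gamma_n$. A $d$-dimensional convex lattice polytope with at least $n$ lattice points on each edge costs at least $d\gamma_n$, which is the cost of the cube (Section 7).

### Guide to the Reader

**Sections 2–4: One dimension.** After the definitions, we take a sequence of windows apart by six elementary moves. We then show that its cost is a lower bound on the size of a certain graph, even after large parts of that graph have been collapsed to points.

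**Section 5: Layers and tracks.** The collapsed parts are the parts of a circuit that could be shared with other directions. This lets us add the lower bounds for different directions.

**Sections 6–9: Consequences and limits.** We derive the main results, give two counter-examples, and discuss earlier work.

## 2. Moving Sums in Several Dimensions

### 2.1 Circuits

A *circuit* is a finite directed acyclic graph. It has one input node for each variable, and every other node is a *gate* with two incoming wires. Any node may be designated as an output. The *size* of a circuit is its number of gates.

**Definition 2.1 (Three Models).** Let $B$ be a $0/1$ matrix with rows $z$ and columns $a$, and let the $x_a$ be real variables.

1. A *sum circuit* for $B$ has only $+$ gates and computes $y_z=\sum\{x_a: B_{za}=1\}$.
2. A *max circuit* for $B$ has only $\max$ gates and computes $y_z=\max\{x_a:B_{za}=1\}$.
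3. A *max-min circuit* for $B$ computes the same maxima using $\max$ and $\min$ gates.

No output is required for a zero row. We write $L(B)$ for the least size of a circuit for $B$. Unless we say otherwise, a statement about $L$ holds in each model, with that model used throughout the statement.

In a circuit of $+$ gates, the coefficient of $x_a$ in $y_z$ is the number of directed paths from $x_a$ to $y_z$. So, after relabeling the gates, a sum circuit for $B$ is the same thing as a max circuit for $B$ with at most one path from each input to each output.

### 2.2 Window Systems

**Definition 2.2 (Window System).** A *window system* $W$ on the inputs $1,\dots,N$ is a list of nonempty integer intervals $W_j=[l_j,r_j]$, $1\le j\le M$, whose union is $[1,N]$, such that both $l_j$ and $r_j$ are nondecreasing. We identify $W$ with its $M\times N$ incidence matrix, and we allow the empty system. We call $W$ *causal* if $M=N$ and $r_j=j$.

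We write $c(W)$ for the least number of $*$-operations that compute all the products $x_{r_j}*\dots*x_{l_j}$ in a free semigroup. Clearly $L(W)\le c(W)$.

**Example 2.3.** The windows $[\max(1,j-n+1),\,j]$, $1\le j\le N$, form a causal system $W(N,n)$. This is the moving sum of length $n$, with the boundary convention of [10]. Time-based windows that are queried after each insertion also form a causal system.

### 2.3 The Axis-by-Axis Algorithm

Let $W^1,\dots,W^d$ be causal systems on $N_1,\dots,N_d$ inputs. The box windows $W^1_{j_1}\times\dots\times W^d_{j_d}$ are the rows of the Kronecker product $W^1\otimes\dots\otimes W^d$.

**Algorithm 2.4 (Axis-by-Axis).** For $k=1,\dots,d$, apply a circuit of size $c(W^k)$ for $W^k$ to every line of the current array parallel to axis $k$.

This takes $N_1\cdots N_d\sum_k c(W^k)/N_k$ operations.

## 3. Taking a Window System Apart

**Definition 3.1 (Moves).** Each of the following *moves* has a *price*. Deleting an input means removing it from every window and renumbering the remaining inputs.

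| Move | What is deleted | Price |
|---|---|---|
| M1 | One of two equal windows. | 0 |
| M2 | A window $\{b\}$, together with the input $b$ if no other window contains it. | 0 |
| M3 | An input $b$ that lies in exactly the same windows as $b-1$. | 1 |
| M4 | An input that lies in only one window, if it is an end of that window and the window has at least two elements. | 1 |
| M5 | A window $[l,r]$, if $[l,r-1]$ is a window, $r$ lies in another window, and no other window contains both $l$ and $r$. | 1 |
| M6 | An input $b$, if some window ends at $b$, none ends at $b-1$, exactly one begins at $b$, and $\{b\}$ is not a window. | 2 |

No move leaves an empty window or an uncovered input, and the ends remain nondecreasing. So each move produces a smaller window system.

**Lemma 3.2.**

1. *Every nonempty window system admits a move.*
2. *If a move of price $\pi$ takes $W$ to $W'$, then $c(W)\le c(W')+\pi$.*

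*Proof.* For 1, suppose that none of M1–M4 applies. The window $W_1$ has at least two elements, so its left end $1$ lies in a second window. Thus two windows begin at $1$.

Let $l$ be the largest input at which two or more windows begin, and let $W_{j-1}=[l,r']$ and $W_j=[l,r]$ be the last two of these windows. Since M1 fails, $r'<r$. Since M4 fails, $r$ lies in another window. The windows before $W_j$ end at or before $r'$, and those after it begin after $l$. So only $W_j$ contains both $l$ and $r$. If $r'=r-1$, then M5 applies.

Otherwise no window ends at $r-1$, so every window containing $r-1$ contains $r$. Since M3 fails, some window begins at $r$. Since $r>l$, exactly one does. Since M2 fails, $\{r\}$ is not a window. Hence M6 applies with $b=r$.

For 2, we extend a circuit for $W'$. Moves M1 and M2 need no operation. For M3, substitute $x_b*x_{b-1}$ for $x_{b-1}$. For M4, multiply the affected output by the deleted input on the appropriate side. For M5, multiply the output for $[l,r-1]$ on the left by $x_r$. For M6, substitute $x_b*x_{b-1}$ for $x_{b-1}$. This gives every output except the one for the window beginning at $b$, which needs one more operation. ∎

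## 4. Routings and Clusterings

We now describe what we keep of a circuit when we follow it along one line of an array. Gate types and wire directions are forgotten.

**Definition 4.1 (Routing, Clustering).** A *routing* of $W$ is an undirected multigraph $G$ with vertices $x_1,\dots,x_N,y_1,\dots,y_M$, not necessarily distinct, and possibly other vertices. For each $i\in W_j$ it has a path $P_{ij}$ from $x_i$ to $y_j$, possibly of length zero. We require that $G$ be the union of these paths, and that

> **(P)** if $P_{ij}$ and $P_{i'j'}$ have a common vertex, then $i\in W_{j'}$.

A *clustering* is a partition of the vertices of $G$ into classes such that

> **(C)** if $P_{ij}$ and $P_{i'j'}$ meet the same class, then $i\le r_{j'}$.

The *quotient* $\Gamma$ is the multigraph whose vertices are the classes, and whose edges are the edges of $G$ that join different classes. Its *excess* $\operatorname{ex}(\Gamma)$ is its number of edges minus its number of vertices.

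Condition (C) is only half of (P). Collapsing a class may connect an input to a window that has already evicted it, so the quotient need not be a routing. It nevertheless satisfies the full lower bound.

**Theorem 4.2.** *Let $\Gamma$ be the quotient of a clustered routing of a window system $W$ on $N$ inputs. If a sequence of moves of total price $\sigma$ takes $W$ to the empty system, then*

$$\operatorname{ex}(\Gamma)+N\ \ge\ \sigma\ \ge\ c(W).$$

Such a sequence always exists, by Lemma 3.2.

*Proof.* The second inequality follows from Lemma 3.2. For the first, consider a move of price $\pi$ from $W$ to a system $W'$ on $N'$ inputs. Discard the paths that belong to the deleted input or window. Let $G'$ be the union of the surviving paths, with the induced partition. We keep the old numbering.

Condition (P) is inherited by $G'$. So is (C), because if the deleted input was $r_{j'}$, then a surviving $i\le r_{j'}$ is at most the new right end $r_{j'}-1$. Thus $G'$ is a clustered routing of $W'$, and its quotient $\Gamma'$ is a subgraph of $\Gamma$. By induction it suffices to prove

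$$\delta+(N-N')\ge\pi,\qquad\text{where }\delta=\operatorname{ex}(\Gamma)-\operatorname{ex}(\Gamma').$$

Call the vertices and edges of $\Gamma'$ *old*, and the other vertices and edges of $\Gamma$ *new*. The discarded paths have a common end. Their images therefore form a connected subgraph $\Delta$ of $\Gamma$, which contains everything new.

If $\Delta$ contains no old vertex, then $\delta=\operatorname{ex}(\Delta)\ge-1$. Otherwise, identify all old vertices of $\Gamma$ and remove all old edges. The result $\Delta^*$ is connected, and $\delta=\operatorname{ex}(\Delta^*)+1$. In this case $\delta\ge0$, and $\delta\ge1$ if $\Delta^*$ contains a cycle or a loop.

When M2 deletes an input, we have $N-N'=1$, and $\delta\ge-1$ is enough. In every other case a discarded path has an end in $G'$, so $\delta\ge0$. This settles M1–M4.

For M5 and M6 we need $\delta\ge1$. It is enough to find a walk in $G$ that uses no edge of $G'$ and joins vertices $u,w$ of $G'$ in different classes. The image of this walk in $\Gamma$ contains a path of new edges whose ends are distinct old vertices and whose inner vertices are new. That path becomes a cycle or a loop in $\Delta^*$.

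*Case M5.* Let $W_j=[l,r]$ be the deleted window. Both $x_r$ and $x_l$ lie in $G'$. Starting from $y_j$, follow $P_{rj}$ to its first vertex $u$ in $G'$, and follow $P_{lj}$ to its first vertex $w$ in $G'$. These two pieces form a walk from $u$ to $w$ with no edge in $G'$.

The vertex $w$ lies on a surviving path $P_{i'j'}$. By (P), $l\in W_{j'}$. Hence $r\notin W_{j'}$, and so $r>r_{j'}$. By (C), the paths $P_{rj}$ and $P_{i'j'}$ do not meet a common class. So $u$ and $w$ lie in different classes.

*Case M6.* Let $W_j$ end at $b$ and let $W_k$ begin at $b$. Neither window is $\{b\}$, so $y_j$ and $y_k$ lie in $G'$. Starting from $x_b$, follow $P_{bj}$ to its first vertex $u$ in $G'$, and follow $P_{bk}$ to its first vertex $w$ in $G'$. Again we obtain a walk with no edge in $G'$.

The vertex $w$ lies on a surviving path $P_{ij'}$, where $i\ne b$. By (P), $i\in W_k$, and so $i>b=r_j$. By (C), the paths $P_{ij'}$ and $P_{bj}$ do not meet a common class. So $u$ and $w$ lie in different classes. ∎

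**Corollary 4.3.** *Every sequence of moves from $W$ to the empty system has total price $c(W)$.*

*Proof.* In an optimal free semigroup circuit, choose a directed path from $x_i$ to $y_j$ for each $i\in W_j$. If $P_{ij}$ meets $P_{i'j'}$, then $x_i$ occurs in $y_{j'}$, so (P) holds. Partition the union $G$ of these paths into singletons. Each gate of $G$ contributes one vertex and at most two edges, so $\operatorname{ex}(G)+N\le c(W)$. Now apply Theorem 4.2. ∎

We can now evaluate $c$ for windows of fixed length.

**Lemma 4.4.** *If $N\le n$, then $c(W(N,n))=N-1$. If $N=k(n+1)+s$ with $k\ge1$ and $0\le s\le n$, then*

$$c(W(N,n))=(3k-1)(n-1)+\begin{cases}0&s=0,\\ 2s-1&0<s<n,\\ 2n-2&s=n.\end{cases}$$

*In particular $c(W(N,n))=\gamma_nN+O(n)$.*

*Proof.* The case $N\le n$ is a prefix sum. For $N>n$ we use induction on $n$. Both sides vanish when $n=1$. Let $n\ge2$, keep the original numbering, and let $W_t$ be the window that originally ends at $t$. For $b=n+1,\,2(n+1),\dots,k(n+1)$ in turn, make two moves.

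First delete $W_{b-1}=[b-n,b-1]$ by M5. This is allowed because $W_{b-2}$ is now $[b-n,b-2]$, the input $b-1$ lies in $W_b$, and no other window contains both ends of $W_{b-1}$.

Then delete the input $b$. No window now ends at $b-1$. If $b+n-1\le N$, exactly one window begins at $b$, and we use M6. Otherwise none does, and we use M3.

If $s=n$, finish by deleting the input $N$ by M4, and then $W_N$, which now equals $W_{N-1}$, by M1.

Each surviving window of original length $n$ has lost exactly one input, and the shorter windows are unchanged. Each surviving input ends exactly one window. So we have reached $W(N',n-1)$, where $N'=kn+\min(s,n-1)$.

The price paid is $3k-1$ if $s\le n-2$, is $3k$ if $s=n-1$, and is $3k+1$ if $s=n$. In each case this equals the difference between the claimed values for $(N,n)$ and $(N',n-1)$. Corollary 4.3 completes the induction. ∎

**Remark 4.5.** These values are the Combined-Insert-Evict operation counts of [10, Section 3.6]. So for fixed window lengths, Algorithm 2.4 can be run with that variant of Two Stacks.

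## 5. Layers and Tracks

A *rectangle* of a $0/1$ matrix is a set $Z\times S$ of positions at which all entries are $1$.

**Definition 5.1 (Height, Layer, Track).** A *height function* for a $0/1$ matrix $B$ assigns real numbers $h(z)$ to the rows and $h(a)$ to the columns, so that $h(a)\le h(z)$ whenever $B_{za}=1$.

1. The *layer* $B_t$ is the submatrix formed by the rows and columns of height $t$.
2. A *track* $T$ is a submatrix, with rows $z_1,\dots,z_M$ and columns $a_1,\dots,a_N$, which is a window system and satisfies
$$h(a_1)<\dots<h(a_N),\qquad h(z_j)=h(a_{r_j}).$$
3. Nonnegative weights $w_T$ on a finite family of tracks are *admissible* if, for every rectangle of $B$, the tracks that share a position with it have total weight at most $1$.

For a video, the layers can be thought of as the calculations within single frames, and the tracks as the histories of single pixels.

**Theorem 5.2 (Layers and Tracks).** *For every height function for $B$ and all admissible weights,*

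$$L(B)\ \ge\ \sum_t L(B_t)+\sum_T w_T\,c(T).$$

*Proof.* Take an optimal circuit for $B$. In the sum model, read every $+$ as $\max$. Restrict the variables to $\{0,1\}$, so that every node computes a monotone Boolean function.

**Step 1. Each node has a rectangle.** Let $e_a$ be the assignment that is $1$ only at $a$. For a nonzero row $z$, let $m_z$ be the assignment that is $0$ on the support of that row and $1$ elsewhere. For a node $g$ put

$$S(g)=\{a: g(e_a)=1\},\qquad Z(g)=\{z: g(m_z)=0\},\qquad Q(g)=Z(g)\times S(g).$$

If $B_{za}=0$, then $e_a\le m_z$, so $g(e_a)\le g(m_z)$. Hence $Q(g)$ is a rectangle of $B$.

At a $\max$ gate, $S$ is the union of the sets $S$ of the two arguments, and $Z$ is the intersection of their sets $Z$. At a $\min$ gate, union and intersection are exchanged. So a gate $g$ with arguments $g_1,g_2$ always satisfies

$$Q(g)\subseteq Q(g_1)\cup Q(g_2).\tag{1}$$

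If $B_{za}=1$, then $(z,a)\in Q(y_z)$. Using (1), we can walk backwards from $y_z$ to an input through nodes whose rectangles all contain $(z,a)$. That input must be $x_a$. We call the resulting path a *witness path* for $(z,a)$.

Say that $g$ is *on level $t$* if $Q(g)$ contains a position $(z_0,a_0)$ of $B_t$. In that case

$$h(a)\le t\le h(z)\qquad\text{for all }(z,a)\in Q(g),\tag{2}$$

because $(z_0,a)$ and $(z,a_0)$ also belong to $Q(g)$. In particular, a node is on at most one level. By (1), a gate on level $t$ has at least one argument on level $t$. Call the gate *flat* if both arguments are on level $t$. All other gates, including those on no level, are *non-flat*.

**Step 2. Level $t$ has at least $L(B_t)$ flat gates.** Keep only the nodes on level $t$ and the wires between them. The remaining inputs have height $t$. Each remaining non-flat gate has one incoming wire, and we let it copy its argument at no cost. Write $g^\circ$ for the function now computed at $g$.

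Let $S_t(g)$ and $Z_t(g)$ consist of the elements of height $t$ in $S(g)$ and $Z(g)$. Both sets are nonempty when $g$ is on level $t$. We claim that

$$g^\circ(e_a)=1\ \text{ for }a\in S_t(g),\qquad g^\circ(m_z)=0\ \text{ for }z\in Z_t(g).$$

We argue by induction along the circuit. At an input, $g^\circ=g$. At a flat gate, the claim follows from the union and intersection rules. At a non-flat gate whose remaining argument is $g_1$, inclusion (1) gives $Z_t(g)\times S_t(g)\subseteq Q(g_1)$. Both factors are nonempty, so $S_t(g)\subseteq S_t(g_1)$ and $Z_t(g)\subseteq Z_t(g_1)$. The claim follows.

Now let $z$ be a nonzero row of $B_t$. Then $y_z$ is on level $t$. The monotone function $y_z^\circ$ is $1$ at $e_a$ for every $a$ in the support of this row of $B_t$, and it is $0$ at $m_z$. It is therefore the maximum over that support. The same holds for real variables, since thresholding commutes with $\max$ and $\min$.

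We have introduced no new gate types and no new paths. So we have a circuit for $B_t$ in the original model, whose gates are the flat gates on level $t$.

**Step 3. A track $T$ uses at least $c(T)$ non-flat gates.** For each entry $(z_j,a_i)$ of $T$ equal to $1$, choose a witness path $P_{ij}$. Let $G_T$ be the union of these paths, with directions forgotten. If $P_{ij}$ and $P_{i'j'}$ share a node $g$, then $(z_{j'},a_i)\in Q(g)$. So (P) holds.

Partition the nodes of $G_T$ by level, making each node on no level a class by itself. For these singleton classes (C) follows from (P). If $P_{ij}$ and $P_{i'j'}$ both meet level $t$, then (2) gives

$$h(a_i)\le t\le h(z_{j'})=h(a_{r_{j'}}),$$

so $i\le r_{j'}$. Hence the partition is a clustering. Let $\Gamma$ be its quotient.

For a gate $g$ of $G_T$, let $d(g)$ be the number of wires of $G_T$ that enter $g$ from another class. Let $U$ be the set of gates of $G_T$ on no level. These gates account for $|U|$ classes. The $N$ inputs of $T$ lie in $N$ further classes, because $x_{a_i}$ can only be on level $h(a_i)$ and these heights are distinct. Theorem 4.2 now gives

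$$c(T)\ \le\ \operatorname{ex}(\Gamma)+N\ \le\ \sum_{g\notin U}d(g)+\sum_{g\in U}\bigl(d(g)-1\bigr),$$

where the sums run over the gates of $G_T$.

A flat gate contributes $0$. A non-flat gate on a level contributes at most $1$, since one of its arguments is on the same level. A gate in $U$ also contributes at most $1$. So $G_T$ contains at least $c(T)$ non-flat gates.

**Step 4. Adding up.** If $g$ lies in $G_T$, then $T$ shares a position with the rectangle $Q(g)$. The tracks using any one gate therefore have total weight at most $1$. By Step 3, the circuit has at least $\sum_Tw_Tc(T)$ non-flat gates. By Step 2, it has at least $\sum_tL(B_t)$ flat gates. ∎

## 6. Box Window Complexity

For a $0/1$ matrix $A$, let $\operatorname{rk}^*(A)$ be the largest total of nonnegative weights that can be placed on the $1$ entries so that every rectangle has weight at most $1$. This is the fractional Boolean rank used in [2]. If $A$ has a unit triangular submatrix of order $m$, then $\operatorname{rk}^*(A)\ge m$, since no rectangle contains two diagonal entries of that submatrix.

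**Theorem 6.1 (Adding an Axis).** *Let $A$ be a $0/1$ matrix with no zero row, and let $W$ be a window system with $R$ distinct right ends. Then*

$$L(A\otimes W)\ \ge\ R\,L(A)+\operatorname{rk}^*(A)\,c(W).$$

*Let $m$ be the smaller dimension of $A$. If $W$ is causal on $N$ inputs and $\operatorname{rk}^*(A)=m$, as holds when $A$ is unit triangular, then*

$$L(A\otimes W)=N\,L(A)+m\,c(W).$$

*Proof.* Give the column $(\alpha,i)$ height $i$ and the row $(\beta,j)$ height $r_j$. For each right end $t$, the layer at height $t$ is $A$, possibly with repeated rows.

For each entry $A_{\beta\alpha}=1$, the rows $(\beta,j)$ and columns $(\alpha,i)$ form a track equal to $W$. Give it the weight of $(\beta,\alpha)$ in an optimal weighting of $A$. A rectangle of $A\otimes W$ projects to a rectangle of $A$, so these weights are admissible. Theorem 5.2 gives the lower bound.

For the upper bound, use the cheaper of the two factorizations $A\otimes W=(I\otimes W)(A\otimes I)=(A\otimes I)(I\otimes W)$. ∎

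Taking $A=(1)$ shows that $L(W)=c(W)$, which gives the form stated in the introduction.

**Theorem 6.2 (Axis-by-Axis Is Optimal).** *Let $W^1,\dots,W^d$ be causal window systems on $N_1,\dots,N_d$ inputs. For sum circuits, max circuits and max-min circuits,*

$$L(W^1\otimes\dots\otimes W^d)=N_1\cdots N_d\sum_{k=1}^d\frac{c(W^k)}{N_k}.$$

*Proof.* A causal system is a unit lower triangular matrix, and so is any Kronecker product of causal systems. Apply Theorem 6.1 once for each axis, starting from $A=(1)$. ∎

**Example 6.3.** Lemma 4.4 gives $c(W(1000,9))=2392$. So the $9\times9$ moving sum or moving maximum of a $1000\times1000$ image, with the boundary convention of Example 2.3, needs exactly $4{,}784{,}000$ gates.

**Remark 6.4 (Other Operations).** The same count is optimal for circuits over any monoid having an element $u$ with $u^p\ne1$ for all $p\ge1$. Examples are matrix multiplication, concatenation, and the coalesce operation of [10]. In the noncommutative case, order the factors of each box as Algorithm 2.4 does.

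Indeed, set $x_a=u$ and all other variables to $1$. Then $y_z=u^p$, where $p$ counts the paths from $x_a$ to $y_z$. So a path exists exactly when $a$ lies in window $z$, and replacing the gates by $\max$ gives a max circuit for the same windows.

## 7. Other Window Shapes

Let $K\subset\mathbb Z^d$ be finite and nonempty, and let $\Omega_m=\{1,\dots,m\}^d$. Let $B(K,m)$ have rows $z\in\Omega_m$ and columns $a\in\Omega_m+K$, with entry $1$ exactly when $a-z\in K$.

**Definition 7.1 (Cost per Cell, Face).** The *cost per cell* of $K$ is

$$\rho(K)=\lim_{m\to\infty}\frac{L(B(K,m))}{m^d}.$$

A *face* of $K$ is the set of points of $K$ at which some linear functional is largest.

The limit exists because $\Omega_{m'}$ is covered by $\lceil m'/m\rceil^d$ translates of $\Omega_m$. The upper limit is therefore no greater than any term of the sequence.

**Theorem 7.2 (Face and Edge).** *Let $F$ and $E$ be faces of $K$. Assume that $E$ is an arithmetic progression with $n\ge2$ terms, and that $E\cap F$ consists of one end of $E$. Then*

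$$\rho(K)\ge\rho(F)+\gamma_n.$$

*Proof.* Translate $K$ so that $E\cap F=\{0\}$ and $E=\{0,-e,\dots,-(n-1)e\}$. There are linear functionals $f$ and $\varphi$, both nonpositive on $K$, whose zero sets in $K$ are $F$ and $E$ respectively. Then $f(e)>0$ and $\varphi(e)=0$.

Use $f$ as a height function for $B(K,m)$. Within a layer, the entry at $(z,a)$ is $1$ exactly when $a-z\in F$. Circuits for all the layers together compute $B(F,m)$, so $\sum_tL(B_t)\ge L(B(F,m))$.

Each coset of $\mathbb Ze$ that meets $\Omega_m$ meets it in a progression $z_1,\dots,z_N$ with difference $e$. Use these points as both rows and columns. We have $K\cap\mathbb Ze=E$, so the submatrix is $W(N,n)$, and it is a track.

Suppose one rectangle contains positions $(z,a)$ and $(z',a')$ of two of these tracks. Then $a-z'$ and $a'-z$ lie in $K$, and

$$\varphi(a-z')+\varphi(a'-z)=\varphi(a-z)+\varphi(a'-z')=0.$$

Both terms on the left are nonpositive, so both vanish. Thus $a-z'\in E\subset\mathbb Ze$, and the two tracks coincide. We may therefore give every track weight $1$.

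For fixed $K$ there are $O(m^{d-1})$ tracks, since the first point $z$ of a track has $z-e\notin\Omega_m$. Their lengths sum to $m^d$. Theorem 5.2 and Lemma 4.4 give

$$L(B(K,m))\ge L(B(F,m))+\gamma_nm^d-O(m^{d-1}).$$

Divide by $m^d$ and let $m\to\infty$. ∎

**Corollary 7.3 (Prisms).** *For every finite nonempty $K\subset\mathbb Z^d$ and every $n\ge1$,*

$$\rho(K\times\{1,\dots,n\})=\rho(K)+\gamma_n.$$

*In particular, an $n_1\times\dots\times n_d$ box has cost per cell $\gamma_{n_1}+\dots+\gamma_{n_d}$.*

*Proof.* Let $F=K\times\{n\}$. The matrix $B(F,m)$ is block diagonal with $m$ blocks $B(K,m)$. Theorem 5.2, with these blocks as layers and no tracks, shows that $L(B(F,m))=m\,L(B(K,m))$. So $\rho(F)=\rho(K)$, which settles $n=1$.

For $n\ge2$, apply Theorem 7.2 with $E=\{v\}\times\{1,\dots,n\}$, where $v$ is a vertex of the convex hull of $K$. This gives the lower bound.

For the upper bound, apply $B(K,m)$ in each of $m+n-1$ parallel hyperplanes. Then apply $W(m+n-1,n)$ along each of the $m^d$ lines across them. ∎

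**Corollary 7.4 (Polytopes).** *Let $P$ be a $k$-dimensional convex polytope with vertices in $\mathbb Z^d$, each of whose edges contains at least $n$ lattice points. Then $\rho(P\cap\mathbb Z^d)\ge k\gamma_n$. Equality holds for an axis-parallel $k$-cube with $n$ points on each edge.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Choose a facet of $P$. Since the graph of $P$ is connected, some edge has exactly one vertex in this facet. The lattice points of the facet and of the edge satisfy the hypotheses of Theorem 7.2, with a progression of length $n'\ge n$. The facet contributes at least $(k-1)\gamma_n$ by induction, and the edge contributes $\gamma_{n'}\ge\gamma_n$. The last statement follows from Corollary 7.3. ∎

## 8. Counter-Examples

Costs do not add under Kronecker products in general. The next two examples, both for max and max-min circuits, show that the hypotheses on the windows matter.

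**Counter-Example 8.1 (Windows that Wrap Around).** Let $C_m$ be the matrix of the $m$ windows of length $m-1$ on a cycle of $m$ points. Each window omits one point. Suppose $m=s^2$ with $s\ge3$. Every output needs its own gate, so evaluating the $d$-fold Kronecker power one axis at a time takes at least $d\,m^d$ gates.

Arrange the $m$ points in an $s\times s$ table. The complement of a point is the union of the complement of its row and the complement of its column. The maxima over these $2s$ sets take at most $2s(s-1)+6s$ gates: find the row and column maxima, and then combine their prefix and suffix maxima. The $m$ outputs take $m$ more gates.

In $d$ dimensions, perform the first stage along every axis, and only then the second stage along every axis. Each first stage multiplies the size of the array by $2/s$, and each second stage reverses this. The total is at most

$$(3m+4s)\,m^{d-1}\sum_{i\ge0}(2/s)^i=\frac{3s+4}{s-2}\,m^d .$$

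This is $3+O(1/s)$ gates per cell, whatever the dimension.

**Counter-Example 8.2 (Triangularity Is Not Enough).** We construct a unit triangular matrix $B$ of order $N$ with $L(B\otimes B)<2N\,L(B)$.

There are only $2^{O(m\log m)}$ circuits of size at most $7m$ with $m$ inputs and $m$ outputs. So for large $m$ there is an $m\times m$ matrix $H$ with no zero row and $L(H)>7m$. Index its columns by $I$ and its rows by $J$, and let $H_a\subseteq I$ be the support of row $a$.

On the index set $I\sqcup\{v\}\sqcup J$, define the row supports of $B$ by

$$B_a=\{a\}\ \ (a\in I),\qquad B_v=I\cup\{v\},\qquad B_a=H_a\cup\{v,a\}\ \ (a\in J).$$

Then $B$ is unit triangular of order $N=2m+1$. Setting the Boolean variables outside $I$ to zero shows that $L(B)\ge L(H)$.

For an input array $X$, write $[S]$ for its maximum over a set $S$ of positions. We compute the outputs $Y_{ab}=[B_a\times B_b]$ as follows.

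*Step 1.* Apply $B$ to the rows of $X$ indexed by $I$, and separately to the columns indexed by $I$. This gives $Y_{ab}$ whenever $a\in I$ or $b\in I$.

*Step 2.* For each $a\in J$, apply $B$ to the vector with entries $Y_{ab}$ at $b\in I$, $\max(X_{av},X_{vv})$ at $v$, and $X_{ab}$ at $b\in J$. The results at $v$ and at $b\in J$ are

$$U_{av}=[(B_a\times I)\cup\{(v,v),(a,v)\}],\qquad U_{ab}=[(B_a\times H_b)\cup\{(v,v),(a,v),(a,b)\}].$$

*Step 3.* For each $b\in J$, apply $B$ to the vector with entries $Y_{ab}$ at $a\in I$, $X_{vb}$ at $v$, and $U_{ab}$ at $a\in J$. The result at $v$ is $V_b=[(I\times B_b)\cup\{(v,b)\}]$. The result at $a\in J$ is $\max([H_a\times B_b],X_{vb},U_{ab})=Y_{ab}$.

*Step 4.* Apply $H$ once, to the values $\max(X_{iv},X_{vi})$ for $i\in I$. This gives $T_a=[(H_a\times\{v\})\cup(\{v\}\times H_a)]$. For $a,b\in J$ we then have

$$Y_{av}=\max(U_{av},T_a),\qquad Y_{vb}=\max(V_b,T_b,X_{vv}).$$

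Finally, $Y_{vv}$ is the maximum of $X_{vv}$ and the $2m$ values $Y_{iv},X_{vi}$ with $i\in I$.

The total is at most $4m\,L(B)+L(H)+7m<(4m+2)L(B)$. The saving comes from Step 4, where one copy of $H$ serves both a row and a column. Theorem 6.1 shows that no such saving is possible when one of the two factors is a causal window system.

## 9. Related Work and References

**Algorithms.** The prefix and suffix method for rectangular moving maxima is due to van Herk [7] and to Gil and Werman [5]. See also Coltuc and Pitas [3]. Its streaming form, Two Stacks, is described in [12] and analyzed in [10]. Xu, Fraser and Leiserson [13] treat box sums without inverses in arbitrary dimension. Our contribution is on the side of lower bounds.

The restrictions on the model are necessary. With subtraction, Subtract-on-Evict takes fewer than $2$ operations per cell per axis [10, Section 2.6]. With branching, Yuan and Atallah [14] compute moving maxima in $1+o(1)$ comparisons per cell per axis.

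**One dimension.** Basin, Klaedtke and Zălinescu [1] give a greedy algorithm that minimizes the number of operations for a sequence of sliding windows when only associativity is used. So $c(W)$ was already attained by a known algorithm. He, Cai and Zhou [6] prove that the $m$ leave-one-out sums need $3m-6$ additions, by deleting one input and one output at a time. Moves M5 and M6 adapt that kind of gate elimination. What Theorem 4.2 adds is that the bound survives clustering, and this is what we use in several dimensions.

**Products.** Kennes [9] shows that the zeta transform of a lattice needs at least one addition for each edge of its Hasse diagram. For a product of chains this is the prefix sum case of Theorem 6.2 in the sum model, where the cost is less than one operation per cell per axis.

Find et al. [4] and Chistikov et al. [2] prove lower bounds for Kronecker products. Counting wires, the latter show that the complexity of $A\otimes B$ is at least $\operatorname{rk}^*(A)$ times that of $B$. Our weighting of tracks comes from their argument. Bounds of that form account for the work along one axis, whereas Theorem 6.1 adds the work in the other factor with no loss. We know of no earlier tight bound for general box windows in two or more dimensions.

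**Monotone circuits.** Attaching a rectangle to each gate and walking backwards from an output is the method of Karchmer and Wigderson [8]. Step 2 of the proof of Theorem 5.2 is in the spirit of the replacement rules of Mehlhorn and Galil [11].

**Open questions.** We do not know whether $\rho(K\times K')=\rho(K)+\rho(K')$ for all finite shapes, since the matrix in Counter-Example 8.2 is not translation invariant. Nor do we know which polytopes attain the bound of Corollary 7.4.
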